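# Optimal learning times for eliminative cross-situational learning with finite memory and erroneous input

Claude

*Autonomous unpublished manuscript*

## Abstract

Holehouse and Blythe found that a cross-situational learner who forgets can acquire a large lexicon if the intended meaning is inferred at every exposure. They asked what happens when it is sometimes missed. We answer this for $W$ independently learnt, Zipf-distributed words, each with at most polynomially many equally frequent competitor meanings and a fixed positive miss probability. We optimize over all learners that permanently reject meanings by testing only the episodes of a word that they currently remember.

For forgetting curves bounded by an integrable power law, we find the logarithm of the optimal time to learn the whole lexicon, to leading order. It depends on the curve only through the mean memory lifetime. At fixed lifetime the time is $\exp[\Theta(\ln^2W)]$, although forgetting alone or errors alone allow a time of order $W\ln^2W$. The Holehouse–Blythe rule, suitably tuned, attains the optimal constant in the exponent. Power-law forgetting with exponent $0\le\gamma<1$ instead gives a time of order $(W\ln^2W)^{1/(1-\gamma)}$. A further bound, valid at every lexicon size, shows that miss rates below 1% can put a 60,000-word lexicon out of reach for these learners.

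## 1 Introduction

A child who hears an unfamiliar word can usually think of several things that it might mean. Cross-situational learning resolves this uncertainty by comparing occasions of use. In its eliminative form (Siskind, 1996; Smith et al., 2006), the learner strikes out candidates until one is left. This can deliver 60,000 words within a childhood (Blythe et al., 2010), and a mutual exclusivity constraint can make it faster still (Reisenauer et al., 2013).

These calculations assume that the intended meaning is never missed and that nothing is forgotten. Tilles and Fontanari (2012) and Blythe et al. (2016) relaxed the first assumption for learners who do not forget. Yurovsky and Frank (2015) and Ibbotson et al. (2018) studied forgetting in computational models. Holehouse and Blythe (2018), henceforth HB, calculated lexicon learning times for a learner whose associations decay, and who rejects a meaning when it falls a threshold $\Gamma$ behind a rival. They assumed error-free input, suggested that their learner might also withstand errors, and left the resulting learning time open.

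Our aim is to find that time, and to establish how far a different elimination rule or forgetting curve could improve it. We take Zipf-distributed words, equally frequent competitor meanings and a fixed positive miss probability. Like HB, we require the whole lexicon to be correct with high probability.

We find that a threshold does protect against errors, but that at fixed memory lifetime the learning time then grows faster than any power of the lexicon size. No rule that tests only a word's remembered episodes improves the leading term of the exponent, and mutual exclusivity can at most halve it. Among forgetting curves bounded by an integrable power law, only the mean lifetime matters at this order. A power law with exponent below one restores polynomial time.

The closest statistical work concerns hypothesis testing with finitely many memory states (Cover, 1969; Hellman and Cover, 1970; see Berg et al., 2023). Our learner differs in that it inspects overlapping sets of episodes with time-dependent rules. Its failure to reach a decision can therefore carry information about episodes it has forgotten. We control this by treating the learner as a decision list (Rivest, 1987). The basic step, Lemma 1, is a probabilistic version of the encoding argument of Razborov (1995), which Lovett et al. (2020) applied to decision lists. To obtain sharp exponents, we apply it to groups of episodes and sum over competitors.

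Section 2 defines the model and Section 3 bounds the error for one word. Section 4 gives the learning times for large lexicons, Section 5 treats the human scale, and Section 6 discusses the assumptions. The proofs are in the appendices.

## 2 Modeling cross-situational learning with erroneous input

### 2.1 Model definition

Word $w\in\{1,\dots,W\}$ is heard as an independent Poisson process of rate $\phi_w=1/(Zw)$, where $Z=\sum_{w\le W}1/w$. Each word has $M\ge2$ candidate meanings, a number that here includes the target. Except in Section 4.3, targets are chosen uniformly and independently.

At each exposure, or *episode*, the target is inferred with probability $b$ and each other candidate with probability $a$, all independently. We fix $0<a<b<1$, whereas HB take $b=1$. We write

$$p=b(1-a),\qquad q=a(1-b),\qquad \Lambda=\frac pq,\qquad \Omega=\frac{1-a}{1-b},$$

so that $1<\Omega<\Lambda$.

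HB observe that the decay of exactly known association strengths need not slow learning at all. A bound on all rules therefore requires a memory that loses information. We let each episode be remembered in full for an independent positive lifetime, after which it is lost. The *forgetting curve* $R(s)$ is the probability that the lifetime exceeds $s$. We put

$$\tau(t)=\int_0^tR(s)\,ds,$$

so that $\tau=\tau(\infty)$ is the mean lifetime. A word's *schedule* consists of its exposure times, their lifetimes, and a supply of random numbers private to that word.

An **eliminative learner** inspects its memory of each word finitely many times before a deadline $t$. At each inspection it applies a test to every candidate, which may reject that candidate.

- The inspection times and the tests may depend arbitrarily on the schedule, the deadline and the model parameters.
- The outcome of a test may depend on the inferred meanings only through the episodes of that word that are currently remembered. In particular, tests cannot read earlier outcomes.
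- Rejection is permanent. When exactly one candidate remains, the word is learnt and later tests are ignored.

We also study the **threshold learner** of HB. Its association $A_{wm}$ rises by one when $m$ is inferred for $w$, and decays exponentially at rate $\kappa$. It rejects $m$ as soon as $A_{wm'}>A_{wm}+\Gamma$ for some $m'$, and likewise stops when one candidate remains. Given the input, $A_{wm}$ is the expected number of remembered episodes containing $m$ when $R(s)=e^{-\kappa s}$. Its traces never vanish, so this learner is outside the class above and needs a separate argument.

### 2.2 Lexicon learning time

Let $L(t)$ be the probability that every word has been learnt correctly by time $t$. For fixed $\epsilon\in(0,1)$, the optimal learning time is

$$t^\star=\inf\{t:\ L(t)\ge1-\epsilon\text{ for some eliminative learner}\}.$$

All asymptotic statements refer to $W\to\infty$ with $M\le W^{O(1)}$. We write $f\sim g$ when $f/g\to1$, and $f\asymp g$ when the ratio is bounded above and below by positive constants. Constants may depend on the fixed parameters.

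Two benchmarks are useful. If $b=1$, rejecting each meaning at its first absence requires no past episodes. It gives $1-L(t)\le WMe^{-\phi_W(1-a)t}$, and hence a time $O(W\ln^2W)$. If $b<1$ but nothing is forgotten, counting co-occurrences achieves the same order (Theorem 3 with $\gamma=0$).

## 3 Error probability for a single word

Call an episode *informative* about two candidates if exactly one of them is inferred. Such an episode changes the odds between them by a factor $\Lambda$. A learner that never holds more than $n$ informative episodes should therefore err with probability of order $\Lambda^{-n}$ or more. This is true even after allowing for what the learner can deduce from its own indecision.

To state the result, we use Erlang's loss function $B$ and define

$$B(n,x)=\frac{x^n/n!}{\sum_{k=0}^nx^k/k!},\qquad u_n(\phi,t)=\exp\big[-\lambda t\,B(n,\lambda\tau(t))\big],\qquad\lambda=(p+q)\phi .$$

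The function $B$ is nondecreasing in $x$, so $u_n$ decreases with $\phi$ and $t$.

**Theorem 1.** *For every forgetting curve, eliminative learner and integer $n\ge0$, a word of frequency $\phi$ fails to be learnt correctly by time $t$ with probability at least $\frac12\Lambda^{-n}u_n(\phi,t)$. For independently learnt words, it follows that*

$$L(t)\le\exp\Big[-\tfrac12\Lambda^{-n}\sum_{w=1}^Wu_n(\phi_w,t)\Big].\tag{1}$$

The proof is in Appendix A. It also covers two forms of hypothesis testing. First, a learner may guess uniformly among the surviving candidates, as HB propose. This reduces the error for a word by at most a factor of two.

Second, a learner may keep a revisable guess, which is overwritten whenever a test on the remembered episodes proposes a meaning. The last proposal then determines the answer. Reading the inspections backwards turns this into elimination, and the proof does not require chronological order. For $M=2$, this includes switching whenever the current guess is absent and its rival is present.

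## 4 Learning times for large lexicons

### 4.1 Independent learning of words

Let $\mu=\phi_W\tau$ be the long-run mean number of remembered episodes of the rarest word. Define

$$\psi_1(\xi)=(1-a)(\Omega^\xi-1)+a\big((a/b)^\xi-1\big),\qquad \psi_2(\xi)=p(\Lambda^\xi-1)+q(\Lambda^{-\xi}-1),$$

$$J_i(\mu,\eta)=\sup_{\xi\ge0}\,[\xi\eta-\mu\psi_i(\xi)].$$

**Theorem 2.** *Let $R(s)=R_0(s/\tau)$, where $R_0$ is a fixed forgetting curve of mean one with $R_0(s)=O(s^{-1-\alpha})$ for some $\alpha>0$. The lifetime $\tau$ may depend on $W$, provided that it is bounded away from zero and is $O(W\ln^2W)$. Then*

$$\ln t^\star\sim\ln W+\min\big\{J_1(\mu,\ln W),\ J_2(\mu,\ln(WM))\big\}.\tag{2}$$

The two terms in the minimum correspond to two tests. The first rejects a meaning because it appears too rarely to be the target. To be safe for all $W$ words, it needs a log-likelihood ratio of about $\ln W$. The second rejects a meaning because a rival has outperformed it. It needs about $\ln(WM)$, since any rival might outperform the target by chance.

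In either case the learner must wait until memory holds that much evidence at one time, and $J_i$ measures how rare this is. The main content of the theorem is that no eliminative learner beats the better of these two tests at leading order. The proof is in Appendix B.

For short memories, $\tau=W^{o(1)}$, Eq. (2) becomes

$$\ln t^\star\sim n^\star\ln W,\qquad n^\star=\min\Big\{\frac{\ln W}{\ln\Omega},\ \frac{\ln(WM)}{\ln\Lambda}\Big\}.\tag{3}$$

Thus $t^\star=\exp[\Theta(\ln^2W)]$. Additional competitors stop affecting the leading term once $M\ge W^{\ln(b/a)/\ln\Omega}$.

Within the range of Theorem 2, the time is polynomial if and only if $\tau\asymp W\ln^2W$. Memory must therefore last a constant fraction of the time that a learner with perfect recall needs. If $\mu\sim c\ln W$ with $c>0$, and $M=W^{\nu+o(1)}$, then

$$t^\star=W^{1+\min\{J_1(c,1),\,J_2(c,1+\nu)\}+o(1)}.$$

The exponent reaches one exactly when $c\ge\min\{1/\psi_1'(0),\,(1+\nu)/\psi_2'(0)\}$.

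HB expected power-law forgetting to be more favorable than exponential forgetting. By Theorem 2, an integrable power law gives no leading-order gain at equal mean lifetime. Slower power laws behave differently, as we prove in Appendix C.

**Theorem 3.** *For a fixed forgetting curve with $R(s)\asymp s^{-\gamma}$ as $s\to\infty$, where $0\le\gamma<1$,*

$$t^\star\asymp(W\ln^2W)^{1/(1-\gamma)}.$$

### 4.2 The threshold learner

We can now answer HB's question for their own model, with its continuously decaying associations.

**Theorem 4.** *Fix $\kappa>0$. Let $t_{\rm HB}$ be the infimum of the times at which the threshold learner, for some $\Gamma\ge2$, achieves $L(t)\ge1-\epsilon$. Then*

$$\ln t_{\rm HB}\sim n^\star\ln W .$$

*For each fixed $\delta>0$, the threshold $\Gamma=\lceil(1+\delta)n^\star\rceil-\frac12$ succeeds by a time whose logarithm is at most $(1+\delta+o(1))n^\star\ln W$.*

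The proof is in Appendix D. The threshold rule matches (3) on both branches of the minimum, so the slowdown cannot be blamed on a poor choice of test.

### 4.3 Mutual exclusivity constraint

Suppose now that the words share $M=W$ meanings and that the targets form a uniformly random bijection. Every non-target is still inferred with probability $a$. Inspections are processed one word at a time. When a word is learnt, its meaning is removed from all unlearnt words, which may cause further words to be learnt.

**Theorem 5.** *In this setting, every eliminative learner satisfies, for every forgetting curve and integer $n\ge0$,*

$$L(t)\le\exp\Big[-\tfrac12\Lambda^{-n}\sum_{i\le W/2}u_n(\phi_{2i-1},t)\,u_n(\phi_{2i},t)\Big].\tag{4}$$

*If $\tau$ is fixed and finite, then $\ln t^\star\ge(1-o(1))\ln^2W/\ln\Lambda$.*

The proof is in Appendix A.4. Since $n^\star\le2\ln W/\ln\Lambda$ when $M=W$, mutual exclusivity can at most halve the leading term in (3).

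## 5 Human-scale lexicons

We apply (1) to HB's parameters, $W=60{,}000$ and $\epsilon=0.01$. Their scenario A provides $t=1.42\times10^8$ exposures, and their scenario B provides $3.16\times10^7$. A mean lifetime of 100 days corresponds to $\tau=2.16\times10^6$ and $4.8\times10^5$, respectively.

Keeping only the rarest fraction $f$ of the words in (1) gives

$$L(t)\le\exp\Big[-\tfrac12fW\Lambda^{-n}e^{-\lambda tB(n,\lambda\tau)}\Big],\qquad\lambda=\frac{(p+q)\phi_W}{1-f},$$

where $1/\phi_W\approx694{,}759$. The table evaluates this in three cases.

| Scenario | $a$ | Miss rate $1-b$ | $n$ | $f$ | Lower bound on $1-L(t)$ | Miss rate tolerated with perfect recall ($M=2$) |
|---|---|---|---|---|---|---|
| A | 0.8 | 0.6% | 3 | 0.15 | 0.0125 | 4% |
| A | 0.5 | 12% | 5 | 0.10 | 0.0103 | 25% |
| B | 0.5 | 0.32% | 2 | 0.20 | 0.0108 | 4.5% |

In each row every eliminative learner fails the criterion, for every $M\ge2$ and every forgetting curve with mean at most 100 days. Higher miss rates are also excluded. A learner can simulate them by replacing each inference, with a fixed probability, by a fresh Bernoulli($a$) variable.

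For the last column, put $c=\phi_Wt(\sqrt p-\sqrt q)^2$. With perfect recall and $M=2$, the counting rule of Appendix C gives

$$1-L(t)\le\sum_we^{-cW/w}\le e^{-c}(1+W/c),$$

where we used $W/w\ge1+(W-w)/W$. Each rate in that column has $c>13.3$, which makes the bound smaller than $0.01$.

These numbers concern episodes that are lost after 100 days on average. They are not bounds for exact traces with $1/\kappa=100$ days, for which our result is asymptotic.

## 6 Discussion

HB concluded that a large lexicon need not require accurate long-term statistics. In the setting studied here, the scaling behind that conclusion depends on error-free input. With errors, a reliable lexicon requires of order $\ln W$ pieces of evidence per word, and an eliminative learner must hold them at the same time. Rare words seldom provide such a cluster. What restores polynomial time is a long mean lifetime or a sufficiently heavy tail of long-lived memories.

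Several assumptions limit this conclusion. We require every word to be correct, and we exclude bursty speech. Lifetimes do not depend on content or repetition, and tests cannot use earlier decisions as additional storage. Some restriction of this kind is essential, since durable counters reproduce the counting rule under perfect recall.

We have also taken all competitors to be equally frequent. Theorem 5 does not cover HB's case in which the meanings of rare words are themselves rarely inferred, where mutual exclusivity may help much more. That case, and the sharp learning time at $\gamma=1$, are not settled here.

## Appendix A: Bounding the error probability

We use the Mecke formula throughout (Last and Penrose, 2017, Theorem 4.1). For exposures of rate $\phi$, it says that the expected number in $[0,t]$ at which an event occurs is $\phi\int_0^tP_s\,ds$. Here $P_s$ is the probability of the event when an independent exposure is inserted at time $s$.

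### A.1 A coupling inequality

Let $(x_i,y_i)$ be finitely many independent pairs of finite-valued random variables. A *list* is a finite sequence of steps. Step $j$ reads a set $S_j$ of coordinates, and stops if their configuration belongs to a given set $F_j$. The last step reads nothing and always stops.

Call $(j,z)$ *available* if $z\in F_j$ and $z_i\in\{x_i,y_i\}$ for all $i\in S_j$. Let $E(j,z)$ be the event that $(j,z)$ is the first available pair, ordering by $j$ and breaking ties in a fixed way. These events partition the sample space. Let $D_y(j,z)$ be the event that the list, run on $y$, first stops at step $j$ and reads $z$ there.

**Lemma 1.** *Whenever the denominators are positive,*

$$P(E(j,z))\le P(D_y(j,z))\prod_{i\in S_j}\frac{P(z_i\in\{x_i,y_i\})}{P(y_i=z_i)}.$$

*The same holds with $x$ in place of $y$.*

*Proof.* Form $y'$ from $y$ by overwriting the coordinates in $S_j$ with $z$. Let $\mathcal G$ be the event that the list does not stop on $y'$ before step $j$. This event depends only on coordinates outside $S_j$, so

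$$P(D_y(j,z))=P(\mathcal G)\prod_{i\in S_j}P(y_i=z_i).$$

On $E(j,z)$, every $y_i'$ belongs to $\{x_i,y_i\}$. An earlier stop on $y'$ would then give an earlier available pair, so $\mathcal G$ holds. By independence,

$$P(E(j,z))\le P(\mathcal G)\prod_{i\in S_j}P(z_i\in\{x_i,y_i\}).\qquad\square$$

### A.2 The number of remembered episodes

**Lemma 2.** *Suppose that episodes arrive at rate $\lambda$. The probability $u(t)$ that at most $n$ are remembered at every time up to $t$ is at least $\exp[-\lambda tB(n,\lambda\tau(t))]$.*

*Proof.* The number remembered at time $s$ is Poisson with mean $\lambda\tau(s)$. Write $\pi_k(s)$ for its distribution. Let $c_k(s)$ be the probability that $n$ has not yet been exceeded, given that $k$ episodes are remembered at time $s$.

Under this conditioning, the remembered episodes are $k$ independent, identically distributed points, independent of the forgotten episodes. Adding a point cannot lower any earlier count, so $c_k(s)$ is nonincreasing in $k$. Hence $u(s)\ge c_n(s)\sum_{k\le n}\pi_k(s)$.

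The count first exceeds $n$ at an arrival that finds exactly $n$ episodes. The Mecke formula therefore gives $1-u(t)=\lambda\int_0^t\pi_n(s)c_n(s)\,ds$. Thus $-u'(s)\le\lambda B(n,\lambda\tau(t))u(s)$ for almost every $s\le t$, and integration completes the proof. $\square$

### A.3 Proof of Theorem 1

Append a fictitious last inspection that reads nothing and rejects every candidate. For two candidates $g,h$, consider the list that stops when either is rejected. If the target is one of these two and is rejected at the first stop, the word fails. Indeed, both candidates survived until then, so either the target is lost or the deadline has passed.

Condition on the schedule, on which episodes are informative about $g,h$, and on all inferences except which of $g,h$ appears in each informative episode. The conditioning variables have the same law whether the target is $g$ or $h$. Let $N$ be the largest number of informative episodes remembered at once up to time $t$.

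Let $x_i$ and $y_i$ record which of the two meanings appears in informative episode $i$, under targets $g$ and $h$ respectively. Couple them so that $(g,g)$ and $(h,h)$ each have probability $1/(1+\Lambda)$, and $(g,h)$ has the remaining probability. Each value then lies in $\{x_i,y_i\}$ with probability $\Lambda/(1+\Lambda)$. Every factor in Lemma 1 is therefore at most $\Lambda$.

Apply the lemma to $y$ when $(j,z)$ rejects $h$, and to $x$ otherwise. Summing over $(j,z)$ gives

$$1\le\Lambda^N(e_g+e_h),$$

where $e_g,e_h$ are the conditional failure probabilities under the two targets.

Informative episodes arrive at rate $(p+q)\phi$, so Lemma 2 gives $P(N\le n)\ge u_n(\phi,t)$. Averaging over the conditioning and over pairs $g,h$ proves the single-word bound. Independence of the words gives (1). $\square$

### A.4 Proof of Theorem 5

Pair word $2i-1$ with word $2i$, and condition on the unordered pair of targets for each $i$. For a pair with targets $\{g,h\}$, the two assignments are equally likely, independently of the other pairs.

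Merge the inspections of the two words into one list, which stops when either word's test rejects $g$ or $h$. Every such rejection contradicts one assignment, and the fictitious last step contradicts both.

In a successful run, neither word is learnt before this list stops. The first of the two to be learnt must have lost its partner's target, and mutual exclusivity cannot remove that target until the partner is learnt. Success therefore requires that the first stop does not contradict the true assignment.

Now apply the argument of A.3 to the two assignments. Each step reads episodes of only one word. The necessary condition thus fails with probability at least $\frac12\Lambda^{-n}u_n(\phi_{2i-1},t)u_n(\phi_{2i},t)$. These conditions involve separate data for separate pairs and are independent, which proves (4).

Finally, fix $\delta\in(0,1)$ and take $n=\lfloor(1-\delta)\ln W/\ln\Lambda\rfloor$. For $w>W/2$ and large $W$, we have $\lambda\tau\le1/W$, so $B(n,\lambda\tau)\le W^{-n}$. If $t\le W^n$, then $u_n\ge1/e$ for these words, and (4) tends to zero. Letting $\delta\to0$ completes the proof. $\square$

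## Appendix B: Calculating learning times with a finite mean lifetime

### B.1 The rate functions

Let $J^\star$ be the minimum in (2), and put

$$\rho=2+\frac{\ln W}{\mu},\qquad\Xi=\ln W\,\ln\rho .$$

The assumptions of Theorem 2 give $\mu=O(\ln W)$ and $\Xi=O(\ln^2W)$.

Each $\psi_i$ has the form $r_+(e^{\xi d_+}-1)+r_-(e^{-\xi d_-}-1)$, with positive constants $r_\pm,d_\pm$. Its derivative at zero is a Kullback–Leibler divergence and is positive.

Write $J(\mu,\eta)=\eta G(\eta/\mu)$. Then $G(v)=0$ for $v\le\psi'(0)$. For larger $v$, the maximizer satisfies $\psi'(\xi)=v$, and

$$\frac{dG}{d\ln v}=\frac{\psi(\xi)}{\psi'(\xi)}.$$

This ratio is bounded and tends to $1/d_+$. Hence $G$ is Lipschitz in $\ln v$, and $G(v)\sim(\ln v)/d_+$.

It follows that $\ln W+J^\star\asymp\Xi$, and that (2) implies both (3) and the criterion for polynomial time. It also follows that there is a constant $C_0$ such that

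$$|J_i(\mu',\eta')-J_i(\mu,\eta)|\le C_0\delta\,\Xi\tag{5}$$

whenever $\eta\in\{\ln W,\ln(WM)\}$, $\delta\le\frac12$, $|\eta'-\eta|\le\delta\ln W$ and $|\ln(\mu'/\mu)|\le\delta\ln\rho$.

For a column $c$ of zeros and ones recording the absences and appearances of a meaning, define

$$\chi(c)=(b/a)^{\#\text{ones}}\,\Omega^{-\#\text{zeros}}.$$

This is the likelihood ratio of target to non-target, and it increases with each entry.

### B.2 The upper bound

Ignore exposures at random so that every word has rate $\phi_W$. Divide time into blocks of length $\Delta=\tau\ln W$. At the end of each block, inspect only the remembered episodes from that block. Their number is Poisson with mean $\mu_1=\phi_W\tau(\Delta)\sim\mu$, and different blocks are independent.

Let $\sigma_m=-\ln\chi(c)$, where $c$ is the inspected column of $m$. Consider two rules:

1. Reject $m$ if $\sigma_m\ge\eta_1=\ln W+3\ln\ln W$.
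2. Reject $m$ if $\sigma_m-\sigma_{m'}\ge\eta_2=\ln(WM)+3\ln\ln W$ for some $m'$.

For target $h$ and non-target $m$, put $\beta_1=P(\sigma_m\ge\eta_1)$ and $\beta_2=P(\sigma_m-\sigma_h\ge\eta_2)$. A change of measure, as in Wald (1945), bounds the probability of rejecting the target in one block by $e^{-\eta_1}\beta_1$ or $Me^{-\eta_2}\beta_2$, respectively. For rule $i$, this is $\beta_i/(W\ln^3W)$. After $\lceil\ln^2W/\beta_i\rceil$ blocks,

$$1-L\le WMe^{-\ln^2W}+2/\ln W\longrightarrow0.$$

It remains to estimate $\beta_i$. The relevant statistic has log moment generating function $\mu_1\psi_i$. It equals $d_+N_+-d_-N_-$ for independent Poisson variables $N_\pm$. Tilt its law by the maximizer $\xi$ in $J_i(\mu_1,\eta_i)$. The tilted means are $\nu_\pm=\mu_1r_\pm e^{\pm\xi d_\pm}$, and

$$d_+\nu_+-d_-\nu_-\ge\eta_i,$$

with equality if $\xi>0$. Thus $\nu_+\asymp\ln W$, $\nu_-=O(\ln W)$ and $\xi=O(\ln\rho)$.

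By Stirling's formula, the event $N_+=\lceil\nu_+\rceil$, $N_-=\lfloor\nu_-\rfloor$ has tilted probability at least a constant times $1/\ln W$. On this event the statistic is at least $\eta_i$. If $\xi>0$, it is also at most $\eta_i+d_++d_-$. Undoing the tilt gives

$$\ln(1/\beta_i)\le J_i(\mu_1,\eta_i)+O(\ln\rho+\ln\ln W).$$

Since $\ln\Delta\le\ln W+O(\ln\ln W)$, the better of the two rules and (5) give $\ln t^\star\le\ln W+J^\star+o(\Xi)$.

### B.3 The lower bound

Fix $\delta\in(0,\frac14)$ and suppose that

$$\ln t\le\ln W+J^\star-3C_0\delta\,\Xi.\tag{6}$$

Put $H=W^{1-\delta}$ and $\theta=(\ln W)^{-1/5}$. We show that every word with $w\ge(1-\theta)W$ fails with probability at least $W^{-1+\delta-o(1)}$, uniformly over learners. Let $\phi$ be the frequency of such a word. Then $\phi\tau\le\mu/(1-\theta)$, and $\phi\le1/W$ for large $W$.

**Grouping episodes.** Lemma 1 will lose a factor of two per coordinate, so we group episodes into a few *packets*. Let $r=\lceil\theta^{-3}\rceil$ and $s_l=\theta\tau\rho^{\theta l}$ for $0\le l\le r$. The *level* of an episode with lifetime $T\le s_r$ is the least $l$ with $T\le s_l$.

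Episodes of level $l$ form one packet if they arrive in the same cell of a grid with spacing $\theta s_l$. Call this packet *open* from the start of its cell until a time $s_l$ after its end. Each episode with $T>s_r$ forms a packet by itself, called a *single*.

At any time, at most $\theta^{-1}+2$ packets of each level are open. Their total number is therefore at most some $k_0=O(\theta^{-4})$. An episode of level $l$ satisfies $s_l\le\theta\tau+\rho^\theta T$. The open packets thus have independent Poisson sizes, with total mean at most

$$\mu'=\mu\,\frac{(1+2\theta)(\theta+\rho^\theta)}{1-\theta},\qquad\ln(\mu'/\mu)=o(\ln\rho).$$

The number of remembered singles is Poisson. For large $W$, its mean is at most

$$\phi\,\mathbb E[T;\,T>s_r]=O\big(\mu\,\theta^{-\alpha}\rho^{-\alpha/\theta^2}\big)\le\rho^{-1/\theta}.$$

It therefore reaches $k_1=\lceil\sqrt\theta\ln W\rceil$ with probability at most $e^{-\Xi/\sqrt\theta}$. Put

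$$k=k_0+k_1=o(\ln W),\qquad K=1+2^{k+1}+\ln^3W=W^{o(1)}.$$

**Bounding the evidence in memory.** Independently for each packet $i$ and meaning $m$, generate two columns $X^0_{im}\le X^1_{im}$. They have Bernoulli($a$) and Bernoulli($b$) entries respectively, coupled entry by entry. The data with target $h$ use $X^1$ in column $h$ and $X^0$ elsewhere. For a set $S$ of packets, define

$$U_S(c)=\prod_{i\in S}\max\{1,\chi(c_i)\},\qquad V_S(c)=\prod_{i\in S}\max\{1,1/\chi(c_i)\}.$$

Fix distinct meanings $g,h$. We claim that, with probability $1-o(1)$, the following hold at every exposure up to time $t$, where $S$ consists of the open packets and the remembered singles:

$$|S|\le k,\qquad V_S(X_h^0)\le H,\qquad U_S(X_g^1)V_S(X_h^0)\le MH,\tag{7}$$

$$\sum_{m\ne g,h}\min\{U_S(X_m^0),M\}\le(K-1)M.\tag{8}$$

To prove this, insert an exposure at a given time. Except with probability $e^{-\Xi/\sqrt\theta}$, the inserted episode and the remembered singles together number at most $k_1$. Then $|S|\le k$, and these episodes increase each product in (7) by a factor of at most $\Lambda^{k_1}=W^{o(1)}$.

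For one episode and $\xi\ge0$, Jensen's inequality shows that $\mathbb E\chi(X^1_g)^\xi$ and $\mathbb E\chi(X^0_h)^{-\xi}$ are both at least one. The second equals $1+\psi_1(\xi)$, and their product equals $1+\psi_2(\xi)$. Bounding each maximum by a sum, a packet of Poisson size with mean $\nu$ therefore satisfies

$$\mathbb E\,V(X^0_h)^\xi\le2e^{\nu\psi_1(\xi)},\qquad\mathbb E\,[U(X^1_g)V(X^0_h)]^\xi\le4e^{\nu\psi_2(\xi)}.$$

Multiply over the open packets and apply Markov's inequality. Apart from the exception above, (7) fails with probability at most

$$4^{k_0}\Big[e^{-J_1(\mu',\,\ln H-k_1\ln\Lambda)}+e^{-J_2(\mu',\,\ln(MH)-k_1\ln\Lambda)}\Big]\le e^{-J^\star+2C_0\delta\Xi+o(\Xi)},$$

where we used (5) with $2\delta$ in place of $\delta$.

For (8), condition on a schedule with $|S|\le k$. Since $\mathbb E\chi(X^0_{im})=1$, we have $\mathbb EU_S(X^0_m)\le2^k$. The summands divided by $M$ are independent, lie in $[0,1]$, and have total mean at most $2^k$. The exponential of their sum therefore has mean at most $\exp(2^{k+1})$. Hence (8) fails with probability at most $e^{-\ln^3W}$.

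By (6), $\phi t\le e^{J^\star-3C_0\delta\Xi}$. Since $J^\star=O(\Xi)=O(\ln^2W)$, each of the three exceptional probabilities is $o(1/(\phi t))$. The Mecke formula proves the claim.

**Summing over competitors.** The quantity we now control is a truncated sum of the likelihoods of all rivals, as in the list decoding rule of Forney (1968).

Fix the schedule and treat packets as coordinates. Let $S_j$ be the set of packets containing an episode remembered at inspection $j$, and append the fictitious last step as before. Call $(j,z)$ *moderate for $(g,h)$* if, with $S=S_j$,

$$|S|\le k,\qquad U_S(z_g)V_S(z_h)\le MH,\qquad\sum_{m\ne h}\min\{U_S(z_m)V_S(z_h),MH\}\le KMH.$$

Use the list that stops when $g$ or $h$ is rejected. Take $x$ and $y$ to be the data with targets $g$ and $h$, and write $E_{gh}(j,z)$ for the events of Lemma 1.

An available $z$ lies between $X^0$ and $X^1$ in columns $g,h$, and equals $X^0$ elsewhere. Also, $S_j$ is either empty or contained in the set $S$ at the most recent exposure. Thus (7) and (8) imply that every available pair is moderate for $(g,h)$. Averaging over schedules, the first available pair is moderate for both $(g,h)$ and $(h,g)$ with probability $1-o(1)$.

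Suppose that $(j,z)$ rejects $h$. Let $D_h(j,z)$ be the event that, with target $h$, the word fails, $h$ is first rejected at step $j$, and that step reads $z$. This event does not depend on $g$, and it contains $D_y(j,z)$. The factor for packet $i$ in Lemma 1 is at most $1+\chi(z_{ig})/\chi(z_{ih})$, so

$$P(E_{gh}(j,z))\le2^{|S_j|}U_{S_j}(z_g)V_{S_j}(z_h)\,P(D_h(j,z)).$$

Summing over those $g$ for which $(j,z)$ is moderate for $(g,h)$ gives at most $2^kKMH\,P(D_h(j,z))$.

For fixed $h$, the events $D_h(j,z)$ are disjoint. Sum over $h,j,z$ and average over schedules. If $\bar e$ is the word's failure probability with a uniformly chosen target, we obtain

$$(1-o(1))\binom M2\le2^kKMH\cdot M\bar e.$$

Hence $\bar e\ge W^{-1+\delta-o(1)}$. There are at least $\theta W$ such words, and they are independent, so $L(t)\to0$ uniformly under (6). Letting $\delta\to0$ and combining with B.2 proves Theorem 2. $\square$

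## Appendix C: Calculating learning times with slow power-law forgetting

Here $\tau(t)\asymp t^{1-\gamma}$. For fixed $c>0$, define $t_c$ by $\phi_W\tau(t_c)=c\ln W$. Then $t_c\asymp(W\ln^2W)^{1/(1-\gamma)}$.

For the upper bound, inspect once at time $t$ and reject every meaning whose remembered count is below the maximum. The target's lead over a given rival is a difference of independent Poisson variables with means $p\phi_w\tau(t)$ and $q\phi_w\tau(t)$. By Chernoff's bound, the lead is nonpositive with probability at most

$$\exp\big[-\phi_w\tau(t)(\sqrt p-\sqrt q)^2\big].$$

A union bound over words and rivals gives $L(t_c)\to1$ when $c$ is large enough.

For the lower bound, take $n=\lfloor\ln W/(2\ln\Lambda)\rfloor$. For $w>W/2$, $t\le t_c$ and large $W$,

$$B(n,\lambda\tau(t))\le(2ec\ln W/n)^n\le(5ec\ln\Lambda)^n.$$

If $c$ is small enough, this is at most $W^{-2/(1-\gamma)}\le1/t_c$. Then $u_n\ge1/e$ for these words, and (1) gives $L(t)\le\exp[-\sqrt W/(4e)]$. This proves Theorem 3. $\square$

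## Appendix D: Calculating learning times for the threshold learner

### D.1 Truncating the traces

The difference $A_{wm'}-A_{wm}$ can first exceed $\Gamma$ only at an exposure containing $m'$ but not $m$. The *windowed learner* makes the same comparison at these exposures, but omits episodes older than $\Delta$. It is an eliminative learner whose lifetimes all equal $\Delta$.

**Lemma 3.** *Suppose that $\Gamma\ge2$, $\phi\le\kappa/66$ and $\kappa\Delta\ge2$. For a word of frequency $\phi$, the two learners' tests agree up to time $t$, except with probability at most $3\phi t\,e^{-\kappa\Delta/3}$.*

*Proof.* Put $\zeta=e^{-\kappa\Delta/2}<\frac12$ and insert an exposure. Extend the process to negative times, which only enlarges the exceptional events below. The omitted episodes have total weight with mean $(\phi/\kappa)\zeta^2$. This weight exceeds $\zeta$ with probability at most $\zeta$.

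Otherwise, disagreement requires

$$\Big|1+\sum_{i=1}^Ne_iv_i-\Gamma\Big|\le\zeta\quad\text{for some }e_i\in\{-1,0,1\},$$

where the $v_i$ are the weights of the $N$ earlier episodes in the window. Since $\Gamma\ge2$, some $i$ must have $e_i=1$ and $v_i\ge1/(2N)$.

Given $N$, the weights are independent with density $1/(\kappa\Delta v)$ on $[e^{-\kappa\Delta},1]$. This density is at most $N$ when $v\ge1/(2N)$. A union bound over the signs and over $i$ gives probability at most $2\zeta N^23^N\le2\zeta\,12^N$.

Finally, $\mathbb E\,12^N=e^{11\phi\Delta}\le e^{\kappa\Delta/6}$. The Mecke formula completes the proof. $\square$

Every $\phi_w$ is at most $1/\ln W$, so the lemma applies to all words for large $W$. Take $\Delta=\ln^3W$. When $\ln t=O(\ln^2W)$, the two learners agree on the whole lexicon with probability $1-o(1)$, uniformly in $\Gamma\ge2$. Appendix B.3, with $\tau=\Delta$, now gives $\ln t_{\rm HB}\ge(1-o(1))n^\star\ln W$.

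### D.2 Attaining the bound

Let $n=\lceil(1+\delta)n^\star\rceil$ and $\Gamma=n-\frac12$. For a word of frequency $\phi$, use the window

$$\Delta=(\ln W)^{3/2}\ln(1/\phi).$$

Then $\phi\Delta=o(\ln W)$, uniformly over words.

Let $\beta$ be the probability that the windowed test rejects a given non-target $m$ during $[\Delta,2\Delta]$. Rejection occurs if there are exactly $n$ exposures in $[0,2\Delta]$, all lying in $[\Delta,\Delta+1/(2\kappa n)]$ and all containing the target but not $m$. Therefore

$$\beta\ge\frac{e^{-2\phi\Delta}}{n!}\Big(\frac{\phi p}{2\kappa n}\Big)^n,\qquad\ln(1/\beta)\le n\ln(1/\phi)+O(n\ln n).\tag{9}$$

For any distinct meanings $m,m'$, consider the exposures that contain $m'$ but not $m$. Let $Q_{mm'}$ be the event that their windowed weight exceeds $\Gamma$ at one such exposure in $[\Delta,2\Delta]$. Put $Q_m=\bigcup_{m'}Q_{mm'}$. Rejection of $m$ in this interval requires $Q_m$, which in turn requires at least $n$ exposures lacking $m$.

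Now let $h$ be the target and $m$ a non-target. We bound $P(Q_h)$ in two ways.

First, exposures lacking $h$ have rate $\phi(1-b)$, while those lacking $m$ have rate $\phi(1-a)$. For $N$ points in $[0,2\Delta]$, the density ratio of these processes is $e^{2\phi\Delta(b-a)}\Omega^{-N}$. Among the other $M-1$ columns, the only difference is that one rival of $m$ appears with probability $b$ rather than $a$, which favors $Q_m$. Hence

$$P(Q_h)\le e^{2\phi\Delta(b-a)}\Omega^{-n}P(Q_m).$$

The event $Q_m$ causes rejection if $m$ never appears in $[0,2\Delta]$, and these two events are independent. Thus $\beta\ge e^{-2\phi\Delta a}P(Q_m)$.

Second, the same comparison between rates $\phi q$ and $\phi p$ gives

$$P(Q_{hm})\le e^{2\phi\Delta(p-q)}\Lambda^{-n}P(Q_{mh}),\qquad\beta\ge e^{-2\phi\Delta q}P(Q_{mh}).$$

Summing the second estimate over $m$ and combining it with the first yields

$$P(Q_h)\le e^{2\phi\Delta}\beta\min\{\Omega^{-n},M\Lambda^{-n}\}\le\beta\,W^{-1-\delta+o(1)}.\tag{10}$$

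Run the word until $t_w=2\Delta\lceil\ln^2W/\beta\rceil$. Disjoint blocks of length $2\Delta$ are independent, so some non-target escapes rejection with probability at most $Me^{-\ln^2W}$. Eq. (10) bounds the probability of rejecting the target in every interval of length $\Delta$. This includes the first, because adding earlier exposures can only favor $Q_h$. The target is therefore rejected by $t_w$ with probability at most $W^{-1-\delta+o(1)}$.

By (9), $\ln t_w=o(\Delta)$, so Lemma 3 adds an error of only $o(1/W)$. The threshold learner thus learns each word correctly by $t_w$ with probability $1-o(1/W)$, uniformly over words, and keeps it thereafter. Finally, (9) gives $\max_w\ln t_w\le(1+o(1))n\ln W$. This proves Theorem 4. $\square$
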